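\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ghex}{G_{\rm hex}}

\begin{document}

\title{A Short Proof of the Space-Filling Gains of Square-Wrapped
Lattice Quantization under Limited Common Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit Tian's high-rate comparison of square-wrapped lattice
quantization with scalar quantization for two independent uniform
samples on the unit circle. For aligned lattice--sublattice pairs
approaching the hexagonal shape, the ratio of the distortion anchors
tends to $\kappa=5/(3\sqrt3)$, while the perception ratio ranges from
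$\kappa$ to $\kappa^2$ according to the growth of the common-randomness
rate. We give a short, self-contained proof for all the rate paths in
that result. One pointwise estimate of the squared chord length controls
distortion and perception for both quantizers, and one average over a
rectangle gives the hexagonal constant. No Voronoi vertices or polygon
Fourier transforms are computed. The same estimate shows that, along
these paths, the explicit perception certificate is asymptotically equal
to the exact Wasserstein anchor, a question left open in the original
work.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In rate-distortion-perception (RDP) coding, the reconstruction must be
close to the source both sample by sample and in distribution
\cite{blau}. The uniform source on the unit circle is a standard test
case for the role of common randomness in this problem \cite{theis}.
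Staggered scalar quantizers for it were analyzed in \cite{zhou,hussein},
and Zou, Hussein, and Chen \cite{zou} proved them optimal for a single
sample. Nested lattices as a way to use finite common randomness in
vector quantization appear in \cite{lei}.

Tian \cite{tian} quantized two unit-circle samples jointly, using
lattices that wrap exactly on the square torus of angles and approach
the hexagonal shape. The main result there compares this code with
scalar quantization as the communication rate $R$ grows, with
common-randomness rate $C$. The distortion ratio tends to
$\kappa=5/(3\sqrt3)$. The ratio of the lattice perception certificate to
the scalar perception anchor tends to $\kappa$ if $C-R\to-\infty$, to
$\kappa^2$ if $C-R\to+\infty$, and to an explicit intermediate value if
$C-R$ has a finite limit.

The proof in \cite{tian}, the only earlier one we know, starts from the
six vertices of the Voronoi cell. It computes the Fourier transform of
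the cell by Green's theorem and its second moment by polygon
integration. It then expands the coarse and fine Fourier coefficients,
with remainders uniform in the lattice, and subtracts them. A separate
expansion treats the scalar code, whose exact anchors are quoted from
\cite{hussein}.

Two observations replace these steps. First, the squared distance from a
source point to an MMSE reconstruction is a sum of nonnegative radial
and angular terms. A two-sided bound on $1-\cos x$ therefore estimates
it with small \emph{relative} error. This single estimate covers both
codes, both anchors, and every common-randomness path. Because it holds
pointwise, it also bounds every coupling from below, so no scalar
transport result has to be imported. Second, the square-wrapped lattice
consists of two cosets of a rectangular lattice, and its second moment
reduces to the mean absolute value of a sum of two uniform variables.

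The code, the certificate, and the limiting ratios are due to
\cite{tian}, and the tools we combine are classical. Rounding in two
rectangular cosets is a standard way to decode the hexagonal lattice
\cite{conway-fast}. Bounding a transport cost by the distance to the
nearest atom is standard in quantization theory (see, e.g.,
\cite{canas}), and such arguments give the exact perception anchor on a
single circle in \cite{hussein,zou}. The classification of similar
sublattices and the closed trigonometric forms of the Fourier
coefficients in \cite{tian} are not part of the high-rate statement. We
neither use nor rederive them.

Section~\ref{sec:framework} fixes the definitions.
Section~\ref{sec:geometry} computes the second moment, and
Section~\ref{sec:code} describes the code and proves the chord estimate.
The main theorem is stated and proved in Section~\ref{sec:comparison},
and Section~\ref{sec:conclusion} closes the paper.

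\section{Anchors and Coupling Certificates}
\label{sec:framework}

Let $\Theta$ be uniform on the torus $\mathbb T=\R^2/2\pi\Z^2$. The
source is $X=\iota(\Theta)\in\mathbb C^2$, and squared error is measured
per real coordinate:
\[
  \iota(\theta)=(e^{\mathrm i\theta_1},e^{\mathrm i\theta_2}),
  \qquad
  \|x\|^2=\tfrac14\bigl(|x_1|^2+|x_2|^2\bigr).
\]
The Wasserstein distance $W_2$ uses this cost. We write $|\cdot|$ for
the ordinary Euclidean length, and $a_j\sim b_j$ for $a_j/b_j\to1$.

The decoder receives an index $W$ and shares with the encoder a random
variable $U_c$ independent of $X$. The rates $R$ and $C$ are half the
base-two logarithms of their respective alphabet sizes. The MMSE
reconstruction, the distortion anchor, and the perception anchor are
\[
  X_{\rm mmse}=\E[X\mid W,U_c],\qquad
  D_{\rm mmse}=\E\|X-X_{\rm mmse}\|^2,\qquad
  P_{\rm mmse}=W_2^2(P_X,P_{X_{\rm mmse}}).
\]
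If the decoder uses private randomness to produce $X_{\rm p}$ with law
$P_X$, the resulting perception certificate is
\[
  \overline P_{\rm mmse}=\E\|X_{\rm p}-X_{\rm mmse}\|^2\ \ge\ P_{\rm mmse}.
\]

These quantities determine an achievable tradeoff. The error
$X-X_{\rm mmse}$ has mean zero given everything the decoder knows.
Hence, for $0\le\tau\le1$, the output
$(1-\tau)X_{\rm mmse}+\tau X_{\rm p}$ has distortion
$D_{\rm mmse}+\tau^2\overline P_{\rm mmse}$. Its coupling with
$X_{\rm p}$ costs $(1-\tau)^2\overline P_{\rm mmse}$. A squared
Wasserstein budget $P$ can thus be met with distortion
\begin{equation}
  D_{\rm mmse}+\Bigl(\sqrt{\overline P_{\rm mmse}}-\sqrt P\Bigr)_+^2 .
  \label{eq:tradeoff}
\end{equation}
This is the interpolation of \cite{freirich,qu}, in the form used in
\cite{tian}.

\section{Second Moment of the Square-Wrapped Lattice}
\label{sec:geometry}

For a full-rank lattice $\Lambda\subset\R^2$, let $\varepsilon$ be
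uniform on its centered Voronoi cell, let $A$ be the area of that cell,
and let $\rho=\max_z\dist(z,\Lambda)$ be the covering radius. By
periodicity, $\E|\varepsilon|^2$ is the average of $\dist(z,\Lambda)^2$
over a fundamental domain of any full-rank sublattice. We can therefore
compute it without finding the cell.

\begin{lemma}
\label{lem:moment}
Let $p>q>0$ and $c>0$, and put
\[
  B_{p,q}=\begin{pmatrix}p&-q\\-q&p\end{pmatrix},\qquad
  \Lambda=cB_{p,q}\Z^2,\qquad t=\frac{p-q}{p+q}.
\]
Then $\rho^2\le A/(2t)$ and
\[
  \E\varepsilon_1^2=\E\varepsilon_2^2=g(t)A,
  \qquad\text{where}\quad g(t)=\frac{1+4t^2-t^4}{48t}.
\]
\end{lemma}

\begin{proof}
In the orthonormal basis $(1,1)/\sqrt2$, $(1,-1)/\sqrt2$, the generators
of $\Lambda$ are $(\alpha,\pm\beta)$ with $\alpha=t\beta>0$, and
$A=2t\beta^2$. Thus
\[
  \Lambda=\Gamma\cup(\Gamma+w),\qquad
  \Gamma=2\alpha\Z\times2\beta\Z,\qquad w=(\alpha,\beta).
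\]
The distance to $\Lambda$ is $\Gamma$-periodic and even in each of these
coordinates, so it suffices to take $z$ uniform on
$[0,\alpha]\times[0,\beta]$. There, coordinatewise rounding shows that
$0$ is a nearest point of $\Gamma$ and $w$ is a nearest point of
$\Gamma+w$. Write $z=w/2+u$ with $u=(\alpha\xi_1,\beta\xi_2)$, where
$\xi_1,\xi_2$ are independent and uniform on $[-\frac12,\frac12]$. Then
\[
  \dist(z,\Lambda)^2=\min_\pm|u\pm w/2|^2
  =|u|^2+\tfrac14|w|^2-\beta^2|t^2\xi_1+\xi_2| .
\]
This is at most $|w|^2/2\le\beta^2=A/(2t)$, which bounds $\rho^2$. To
average it, use $\E|u|^2=|w|^2/12$ and $\E|a+\xi_2|=\frac14+a^2$ for
$|a|\le\frac12$:
\[
  \E|\varepsilon|^2
  =\beta^2\Bigl(\frac{1+t^2}{3}-\frac14-\frac{t^4}{12}\Bigr)
  =2g(t)A .
\]
Interchanging the two original coordinates preserves $\Lambda$, so each
of them carries half of this moment.
\end{proof}

\section{Nested Lattice Quantization for the Unit-Circle Source}
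\label{sec:code}

\subsection{The Code and Its Cost Function}

We describe the code of \cite{tian} directly in angular coordinates.
Take any lattices
\[
  2\pi\Z^2\subseteq\Lambda_c\subseteq\Lambda_f\subset\R^2,
\]
with centered Voronoi cells $\mathcal C_c\supseteq\mathcal C_f$. From
now on, $A$ and $\rho$ refer to the coarse lattice $\Lambda_c$.

\paragraph{Rates:}
The variable $U_c$ is a uniformly chosen coset of $\Lambda_c$ in
$\Lambda_f$. The encoder finds the point $\lambda$ of this coset nearest
to $\Theta$, and $W$ identifies it modulo $2\pi\Z^2$. Thus
\begin{equation}
  2^{2R}=[\Lambda_c:2\pi\Z^2]=\frac{4\pi^2}{A},\qquad
  2^{2C}=[\Lambda_f:\Lambda_c].
  \label{eq:rates}
\end{equation}

\paragraph{Reconstructions:}
Knowing $(W,U_c)$ is the same as knowing $\lambda\in\Lambda_f/2\pi\Z^2$.
The translates of $\mathcal C_c$ centered on any one coset tile
$\mathbb T$. Hence $\lambda$ is uniform on $\Lambda_f/2\pi\Z^2$, and
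$\Theta=\lambda+\varepsilon_c$ with $\varepsilon_c$ uniform on
$\mathcal C_c$ and independent of $\lambda$. Since
$\mathcal C_c=-\mathcal C_c$,
\[
  X_{\rm mmse}=m(\lambda)
  :=(\phi_1e^{\mathrm i\lambda_1},\phi_2e^{\mathrm i\lambda_2}),
  \qquad \phi_i:=\E\cos\varepsilon_{c,i}.
\]
The decoder privately draws $\varepsilon_f$ uniformly from
$\mathcal C_f$ and sets $X_{\rm p}=\iota(\lambda+\varepsilon_f)$. The
fine cells also tile $\mathbb T$, so $X_{\rm p}$ has law $P_X$.

\paragraph{Distortion Anchor and Perception Certificate:}
For real $\phi$ and $x$, we have
$|e^{\mathrm ix}-\phi|^2=(1-\phi)^2+2\phi(1-\cos x)$. Therefore
\begin{equation}
  \|\iota(\lambda+\eta)-m(\lambda)\|^2=F(\eta)
  :=\frac14\sum_{i=1}^2\Bigl[(1-\phi_i)^2+2\phi_i(1-\cos\eta_i)\Bigr],
  \label{eq:F}
\end{equation}
and both quantities are exact averages of this one function:
\begin{equation}
  D_{\rm mmse}=\E F(\varepsilon_c),\qquad
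  \overline P_{\rm mmse}=\E F(\varepsilon_f).
  \label{eq:exact}
\end{equation}

\subsection{A Two-Sided Estimate}

\begin{lemma}
\label{lem:estimate}
Assume $\rho\le1$. Put $s_i=\E\varepsilon_{c,i}^2$ and
\[
  Q(\eta)=\frac{s_1^2+s_2^2}{16}+\frac{|\eta|^2}{4}.
\]
Then
\begin{align}
  (1-\rho^2)\,\E Q(\varepsilon_c)
  &\le D_{\rm mmse}\le\E Q(\varepsilon_c),
  \label{eq:Dbound}\\
  (1-\rho^2)\,\E Q(\varepsilon_f)
  &\le P_{\rm mmse}\le\overline P_{\rm mmse}\le\E Q(\varepsilon_f).
  \label{eq:Pbound}
\end{align}
\end{lemma}

\begin{proof}
Let $\gamma=1-\rho^2/2>0$. From $x^2-x^4/12\le2(1-\cos x)\le x^2$ we get
\[
  \gamma x^2\le2(1-\cos x)\le x^2\qquad\text{for }|x|\le\rho .
\]
Averaging at $x=\varepsilon_{c,i}$ gives
$\gamma s_i/2\le1-\phi_i\le s_i/2$. As $s_i\le\rho^2$, it follows that
$\gamma\le\phi_i\le1$. Inserting these bounds in \eqref{eq:F} and using
$\gamma^2\ge1-\rho^2$ yields
\begin{equation}
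  (1-\rho^2)\,Q(\eta)\le F(\eta)\le Q(\eta)
  \qquad\text{for }|\eta|\le\rho .
  \label{eq:pointwise}
\end{equation}
Both $\varepsilon_c$ and $\varepsilon_f$ have length at most $\rho$, so
\eqref{eq:exact} gives everything except the lower bound on
$P_{\rm mmse}$.

For that bound, fix any $\theta\in\R^2$ and $\lambda\in\Lambda_f$, and
let $d(\theta)=\dist(\theta,\Lambda_f)\le\rho$. Choose
$\eta\in[-\pi,\pi]^2$ congruent to $\theta-\lambda$ modulo $2\pi\Z^2$.
Then $\theta-\eta\in\Lambda_f$, so $|\eta|\ge d(\theta)$. Scaling $\eta$
down to length $d(\theta)$ does not increase $F$, because $\phi_i>0$ and
$1-\cos x$ increases with $|x|$ for $|x|\le\pi$. By
\eqref{eq:pointwise},
\[
  \|\iota(\theta)-m(\lambda)\|^2=F(\eta)
  \ge(1-\rho^2)\Bigl(\frac{s_1^2+s_2^2}{16}+\frac{d(\theta)^2}{4}\Bigr).
\]
The right side does not involve $\lambda$. Its average over uniform
$\theta\in\mathbb T$ therefore bounds from below the cost of every
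coupling of $P_X$ and $P_{X_{\rm mmse}}$. Since
$\E\,d(\Theta)^2=\E|\varepsilon_f|^2$, that average is
$(1-\rho^2)\,\E Q(\varepsilon_f)$.
\end{proof}

\section{Comparison with Scalar Quantization at High Rate}
\label{sec:comparison}

\subsection{The Rate Path and the Two Codes}
\label{subsec:path}

Let $p_j>q_j>0$ be integers with $q_j\to\infty$ and
$p_j/q_j\to2+\sqrt3$. This includes the choice
$p_j=\lceil(2+\sqrt3)q_j\rceil$ of \cite{tian}. Let $L_j$ and $r_j$ be
arbitrary positive integers, and set
\[
  \ell_j=p_j^2-q_j^2,\qquad
  R_j=\log_2L_j+\tfrac12\log_2\ell_j,\qquad
  C_j=\log_2r_j,\qquad
  \delta_j=C_j-R_j .
\]
Then $R_j\to\infty$. The two codes are those of Section~\ref{sec:code}
with coarse lattices
\[
  \Lambda_{c,j}^{\rm lat}=\frac{2\pi}{L_j\ell_j}B_{p_j,q_j}\Z^2,
  \qquad
  \Lambda_{c,j}^{\rm sc}
  =\frac{2\pi}{M_{1,j}}\Z\times\frac{2\pi}{M_{2,j}}\Z,
\]
where $M_{1,j}=\lfloor2^{R_j}\rfloor$ and
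$M_{2,j}=\lfloor2^{2R_j}/M_{1,j}\rfloor$. In both codes the fine lattice
is $\Lambda_{f,j}=r_j^{-1}\Lambda_{c,j}$, so the common-randomness rate
is exactly $C_j$.

The first code is the aligned construction of \cite{tian}, with its
period $r_jL_j\ell_j$ rescaled to $2\pi$. Its coarse lattice contains
$2\pi\Z^2$ because
$B_{p,q}\left(\begin{smallmatrix}p&q\\q&p\end{smallmatrix}\right)
=(p^2-q^2)I_2$. Its cell area is $4\pi^2/(L_j^2\ell_j)$, so its
communication rate is exactly $R_j$ by \eqref{eq:rates}. The second code
is the scalar benchmark. Since $M_{1,j}M_{2,j}\le2^{2R_j}$ and
$M_{i,j}\sim2^{R_j}$, its communication rate is at most $R_j$ and equals
$R_j+o(1)$.

\subsection{Asymptotics of the Two Codes}

Write $\Ghex=5/(36\sqrt3)$, $G_1=1/12$, and
$\kappa=\Ghex/G_1=5/(3\sqrt3)$.

\begin{theorem}
\label{thm:main}
Along every path in Section~\ref{subsec:path}, with $G=\Ghex$ for the
lattice code and $G=G_1$ for the scalar code,
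\begin{align}
  D_{{\rm mmse},j}&\sim2\pi^2G\,2^{-2R_j},
  \label{eq:Dasymp}\\
  P_{{\rm mmse},j}\sim\overline P_{{\rm mmse},j}
  &\sim2\pi^2G\,2^{-2(R_j+C_j)}+2\pi^4G^2\,2^{-4R_j}.
  \label{eq:Pasymp}
\end{align}
Consequently
$D^{\rm lat}_{{\rm mmse},j}/D^{\rm sc}_{{\rm mmse},j}\to\kappa$, and
\begin{equation}
  \frac{\overline P^{\rm lat}_{{\rm mmse},j}}{P^{\rm sc}_{{\rm mmse},j}}
  \longrightarrow
  \begin{cases}
    \kappa, & \text{if }\delta_j\to-\infty,\\[4pt]
    \dfrac{\Ghex2^{-2\delta}+\pi^2\Ghex^2}{G_12^{-2\delta}+\pi^2G_1^2},
      & \text{if }\delta_j\to\delta\in\R,\\[10pt]
    \kappa^2, & \text{if }\delta_j\to+\infty.
  \end{cases}
  \label{eq:regimes}
\end{equation}
The same limits hold with the exact anchor $P^{\rm lat}_{{\rm mmse},j}$
in the numerator.
\end{theorem}

\begin{proof}
Put $A_j=4\pi^2\,2^{-2R_j}$, which tends to zero. For both codes,
\begin{equation}
  \rho\to0\qquad\text{and}\qquad s_1\sim s_2\sim GA_j .
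  \label{eq:inputs}
\end{equation}
For the lattice code this follows from Lemma~\ref{lem:moment}, because
$t_j=(p_j-q_j)/(p_j+q_j)\to1/\sqrt3$ and $g(1/\sqrt3)=\Ghex$. For the
scalar code, the coarse cell is a rectangle with sides
$2\pi/M_{i,j}\sim\sqrt{A_j}$, and $s_i=(2\pi/M_{i,j})^2/12$.

In both codes $\varepsilon_f$ has the law of $\varepsilon_c/r_j$. Hence
\[
  \E Q(\varepsilon_f)
  =\frac{s_1+s_2}{4r_j^2}+\frac{s_1^2+s_2^2}{16}
  \sim\frac{GA_j}{2r_j^2}+\frac{G^2A_j^2}{8}.
\]
No condition on $r_j$ is needed, since both terms are positive and
\eqref{eq:inputs} does not involve $r_j$. Replacing $r_j$ by $1$ gives
$\E Q(\varepsilon_c)\sim GA_j/2$. Lemma~\ref{lem:estimate} now proves
\eqref{eq:Dasymp} and \eqref{eq:Pasymp}.

The distortion ratio follows from \eqref{eq:Dasymp}. The right side of
\eqref{eq:Pasymp} equals
$2\pi^2\,2^{-4R_j}\bigl(G\,2^{-2\delta_j}+\pi^2G^2\bigr)$, and dividing
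its values at $G=\Ghex$ and $G=G_1$ gives \eqref{eq:regimes}.
\end{proof}

\subsection{Relation to the Original Statement}

Theorem~\ref{thm:main} contains the high-rate expansions of \cite{tian}
as well as the limiting ratios. The perception expansion there has
$(2^{-2R_j}-2^{-2(R_j+C_j)})^2$ in place of $2^{-4R_j}$, with remainder
$o(2^{-2(R_j+C_j)}+2^{-4R_j})$. These two factors differ by at most
$2\cdot2^{-2R_j}\,2^{-2(R_j+C_j)}$, so that expansion is equivalent to
\eqref{eq:Pasymp}. The sharper distortion formula
\[
  D^{\rm lat}_{{\rm mmse},j}=2\pi^2g(t_j)\,2^{-2R_j}+O(2^{-4R_j})
\]
follows from \eqref{eq:Dbound}, since Lemma~\ref{lem:moment} gives
$s_i=g(t_j)A_j$ and $\rho^2=O(A_j)$. Here $g(t_j)$ is the normalized
second moment denoted $G(p_j,q_j)$ in \cite{tian}. For a fixed budget
$P>0$, the second term of \eqref{eq:tradeoff} eventually vanishes for
both codes, so the ratio of the achieved distortions also tends to
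$\kappa$.

The assertions about the exact lattice anchor
$P^{\rm lat}_{{\rm mmse},j}$ go beyond \cite{tian}, which asks whether
the fine-cell coupling is asymptotically optimal and how the exact
anchor depends on the common-randomness path. For the paths above,
\eqref{eq:Pasymp} answers both questions. Moreover, \eqref{eq:Pbound}
gives
\[
  1-\rho^2\le P_{\rm mmse}/\overline P_{\rm mmse}\le1
\]
for every pair $2\pi\Z^2\subseteq\Lambda_c\subseteq\Lambda_f$ with
coarse covering radius $\rho\le1$, including rotated and non-similar
pairs.

\section{Conclusion}
\label{sec:conclusion}

The high-rate comparison for two unit-circle samples rests on one chord
estimate and one second moment. The decomposition \eqref{eq:F} also
explains the two gains. The angular cost is asymptotically proportional
to the second moment of the relevant cell, which gives $\kappa$. The
MMSE reconstruction lies inside each circle at a depth asymptotically
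proportional to the coarse second moment. The radial cost is the square
of that depth, which gives $\kappa^2$. The argument does not identify
the optimal coupling at a fixed finite rate, and it makes no claim about
codes without the nested lattice structure.

\end{document}
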